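\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Existence and divergence of estimates in age-period-cohort models of the Lee-Carter type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative fits of the Lee-Carter model with cohort effects often fail to converge, and this is usually put down to a lack of identifiability. We ask whether a least squares estimate exists, and whether it can be reached, when the data come from the identified plug-in model. For cohort loadings that are bounded and bounded away from zero, we determine all tables that are limits of diverging parameters. They include the age-period-cohort-improvement model. We then show that with probability one the estimate exists, and with probability one there is an open set of starting values from which no descent method converges to a stationary point. Near the parameters excluded from the plug-in model, the true parameter is such a starting value with probability approaching one half. For every parameter of the Gaussian plug-in model, the two-step drift estimators and the usual forecasts of log mortality have no mean. The last two results also hold for unrestricted loadings.
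\end{abstract}

{\bf Keywords:} Age-period-cohort model; Plug-in Lee-Carter model; Renshaw-Haberman model; APCI model; Least squares; Existence of moments.

\section{Introduction}
That death rates follow generations as well as calendar years has been known at least since Kermack et al.\ (1934). Renshaw and Haberman (2006) brought this observation into the model of Lee and Carter (1992) by writing the log central death rates as
\begin{equation}\label{model}
y_{x,t}=\alpha_x+\beta_x\kappa_t+\gamma_x\iota_{t-x}+\epsilon_{x,t},\qquad x=0,\ldots,X,\ t=1,\ldots,T.
\end{equation}
Forecasts are produced in two steps. The period effects $\kappa$ and the cohort effects $\iota$ are first estimated as parameters, together with $\alpha$ and the loadings $\beta$ and $\gamma$. Time series models are then fitted to them. Beutner et al.\ (2017), who write $\beta^{(1)}$ and $\beta^{(0)}$ for $\beta$ and $\gamma$, call the model of the first step fully parametric. They contrast it with the plug-in model, in which
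\begin{equation}\label{walks}
\kappa_t=\kappa_0+\mu_1t+\sum_{s=1}^te^{(1)}_s,\qquad
\iota_h=\iota_{-X}+\mu_0(h+X)+\sum_{s=1-X}^{h}e^{(0)}_s
\end{equation}
are random walks with given initial values and both loadings sum to one. We call the plug-in model Gaussian if the errors and the two sequences of innovations are independent Gaussian white noises with positive variances.

The first step is known to be troublesome. Iterations may not converge, and the outcome depends on the starting values; see Cairns et al.\ (2009), Currie (2016) and, for least squares algorithms, Guo and Li (2023). Hunt and Villegas (2015) trace this to an approximate identifiability problem: if $\kappa$ is linear, a trend can be moved between period and cohort effects. They propose an additional constraint as a remedy. Beutner et al.\ (2017, example 3.2 and theorem 3.3) give an exact failure of identifiability of the fully parametric model. They also show that the plug-in model is identified for $T>X+2$ and $X>0$, once the case $\beta=\gamma$ is removed.

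This suggests a further question about the two perspectives. Suppose the data come from the identified plug-in model. Does the first step have a solution, and can an iteration get there? And what happens to the two-step procedure near the removed case? We show that, for cohort loadings bounded and bounded away from zero, a solution exists almost surely. Yet almost surely the criterion also has a valley that leads to infinity and contains no stationary point. The reason is that a hypersurface of tables is missing from the model, and the drifts jump from $+\infty$ to $-\infty$ across it. The same hypersurface gives the drift estimator a reciprocal normal limit near $\beta=\gamma$ and deprives the forecasts of their mean. These two effects occur on data for which the estimate is unique, so they are not failures of identifiability.

Several of the ideas have counterparts elsewhere. Low-rank tensor models are not closed, and best approximations can fail to exist on a set of positive measure (de Silva and Lim, 2008). Over the complex numbers they exist almost always (Qi et al., 2020), but that result does not apply to \eqref{model}. Paatero (2000) describes tensor fits that degenerate on their way to an existing solution. Our valleys are spurious valleys in the sense of Venturi et al.\ (2019), with the added property of having no stationary point. Cauchy-like tails were found for reduced rank estimators of cointegrating vectors by Phillips (1994), and our parameter sequences resemble those of Staiger and Stock (1997). For \eqref{model} we know of no earlier theorem on the existence of estimates, on the limits of diverging fits or on the moments of forecasts.

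Section \ref{sec:view} explains the mechanism. Section \ref{sec:main} contains the main results. Section \ref{sec:ext} treats forecasts and determines which linear constraints on the cohort effects prevent divergence. A discussion follows, and the proofs are collected in the appendix.

\section{A limiting view on the case of equal loadings}\label{sec:view}
For a vector $d$ and a number $\eta$ consider the table
\begin{equation}\label{line}
\alpha_x+d_xt+\gamma_x(\kappa_t+\iota_{t-x})+\eta\,d_x\kappa_t .
\end{equation}
If $\eta\neq0$, it has the form of the systematic part of \eqref{model}. The period loadings are $\gamma_x+\eta d_x$, and the age, period and cohort effects are $\alpha_x-\gamma_xx/\eta$, $\kappa_t+t/\eta$ and $\iota_h-h/\eta$. Two features of this straight line of tables matter.
\begin{enumerate}
\item {\it The limit is a different model.} As $\eta\to0$ the two loadings merge, but the term $d_xt$ survives. For constant $\gamma$ the limit is the age-period-cohort-improvement (APCI) model of the Continuous Mortality Investigation (2016); see Richards et al.\ (2019) for its resemblance to the Lee-Carter model. A typical table of this kind has no representation \eqref{model}, by lemma \ref{lem:local} below.
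\item {\it The limit has two sides.} The last term of \eqref{line} is an interaction with one degree of freedom, as in Tukey (1949), and the data may favour either sign of $\eta$. The drift of the period effect is about $1/\eta$. An iteration that follows the line from the wrong side must therefore send the drift to infinity before it can change the sign.
\end{enumerate}
It remains to be seen whether an iteration can go round this obstacle, whether there are other obstacles, and how often they matter.

\section{Existence and divergence of least squares estimates}\label{sec:main}
\subsection{Preliminaries}
We assume throughout that $X\ge2$ and $T\ge9$, and we write $n=T-1$ and $\Delta\kappa_t=\kappa_{t+1}-\kappa_t$. Let $\cH=\{\gamma\in\R^{X+1}\mid\sum_x\gamma_x=1\}$, and let $\cH^\circ$ consist of the elements of $\cH$ without zero entries. The cohort loadings are estimated over a set $\Gamma\subset\cH$. We call $\Gamma$ \emph{admissible} if it is a non-empty compact semialgebraic subset of $\cH^\circ$. Examples are $\{\gamma\in\cH\mid\min_x\gamma_x\ge\delta\}$ for any small $\delta>0$, and the single point $\gamma_x=1/(X+1)$, which gives the widely used model H1.

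To dispose of the usual location and scale indeterminacies we use, in the spirit of Nielsen and Nielsen (2014), the parameter $\vartheta=(a,\gamma,P,\Delta\iota)$. Here $P=(\beta_x\Delta\kappa_t)$ is any $(X+1)\times n$ matrix of rank at most one, and the fitted table $F=F(\vartheta)$ is given by
\[
F_{x,1}=a_x,\qquad F_{x,t+1}-F_{x,t}=P_{x,t}+\gamma_x\Delta\iota_{t-x}.
\]
Let $\Theta_\Gamma$ be the set of all $\vartheta$ with $\gamma\in\Gamma$. An \emph{estimate} is a minimiser over $\Theta_\Gamma$ of
\[
Q(\vartheta)=\|y-F(\vartheta)\|^2 ,
\]
where the norm comes from any fixed inner product, so that weights are allowed. The two-step drift estimators are
\[
\hat\mu_1=\frac1n\sum_{x,t}\hat P_{x,t},\qquad \hat\mu_0=\frac{\hat\iota_T-\hat\iota_{1-X}}{X+n}.
\]
Under the normalisation $\sum_x\hat\beta_x=1$ the first is the familiar $(\hat\kappa_T-\hat\kappa_1)/n$.

A point is \emph{stationary} if $Q$ has derivative zero along every differentiable curve in $\Theta_\Gamma$ through it. A non-empty set $V\subset\Theta_\Gamma$ is a \emph{trap} if
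\begin{enumerate}
\item[(a)] $V$ is open and closed in $\{\vartheta\in\Theta_\Gamma\mid Q(\vartheta)<\ell\}$ for some $\ell$;
\item[(b)] $V$ contains no stationary point;
\item[(c)] on $V$ we have $P\ne0$, and $\gamma$ stays in a compact subset of $\Gamma\cap\cH^\circ$.
\end{enumerate}
By a \emph{descent method} we mean an iteration whose consecutive iterates can be joined by a continuous path in $\Theta_\Gamma$ along which $Q$ does not increase. \emph{Alternating least squares} minimises $Q$ exactly over $(\alpha,\beta)$, $\kappa$, $\iota$ and $(\alpha,\gamma)$ in turn.

\begin{lemma}\label{lem:trap}
A descent method started in a trap stays there and has no stationary accumulation point. If $\Gamma$ is convex, then $\|P\|\to\infty$ for alternating least squares started in a trap.
\end{lemma}

\subsection{The fully parametric fit}
For $q\neq0$ let $W_{\gamma,q}$ be the linear space of all tables
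\begin{equation}\label{wall}
\alpha_x+d_x\varphi_q(t)+\gamma_x(q^x\kappa_t+\iota_{t-x}),\qquad
\varphi_q(t)=\begin{cases}q^{-t},&q\ne1,\\ t,&q=1,\end{cases}
\end{equation}
with $\alpha,d,\kappa,\iota$ arbitrary. Let $W_{\gamma,0}$ consist of the tables that are arbitrary at age $0$ and in year $T$ and have the form $\alpha_x+\gamma_x\iota_{t-x}$ elsewhere. Define $W_{\gamma,\infty}$ in the same way with age $X$ and year $1$. Let $W_\Gamma$ be the union of these spaces over $\gamma\in\Gamma$ and $q\in\R\cup\{\infty\}$. Exponential age functions are known to create invariances in cohort models (Hunt and Blake, 2020). The next theorem shows that they, with their two limiting cases, account for every way in which a fit can diverge.

\begin{theorem}\label{thm:limits}
Let $\Gamma$ be admissible. A table is the limit of a sequence $F(\vartheta_j)$ with $\vartheta_j\in\Theta_\Gamma$ and $\|P_j\|\to\infty$ if and only if it belongs to $W_\Gamma$. In particular, the closure of $F(\Theta_\Gamma)$ is $F(\Theta_\Gamma)\cup W_\Gamma$.
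\end{theorem}

Put $Q_\infty=\inf\{\|y-z\|^2\mid z\in W_\Gamma\}$. This is the best fit available at infinity. Our main result says that it is almost never the best fit overall, but almost always attracts descent methods.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be admissible. The following holds for all $y$ outside a Lebesgue null set, and hence with probability one in every Gaussian plug-in model.
\begin{enumerate}
\item[(i)] An estimate exists, $\min Q<Q_\infty$, and every minimising sequence is bounded.
\item[(ii)] There is a trap $V$ with $\inf_VQ=Q_\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
(i) Traps are open. A starting value drawn from an everywhere positive density thus leads to failure with positive probability, for almost every data set.\\
(ii) The values of $Q$ converge along a descent method, in a trap as anywhere else. A stopping rule based only on changes in $Q$ will therefore report convergence there.\\
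(iii) For $\Gamma=\cH$, apply the theorem to the sets $\{\gamma\in\cH\mid 1/j\le|\gamma_x|\le j\text{ for all }x\}$. It follows that, for almost every $y$, an estimate can fail to exist only if the cohort loadings of every minimising sequence leave every compact subset of $\cH^\circ$. We have not determined whether this happens with positive probability.
\end{remark}

\subsection{The plug-in model with nearly equal loadings}
Theorem \ref{thm:main} does not say whether a sensible starting value can lie in a trap. We now show that the true parameter can. Call $\Gamma$ \emph{regular at} $\gamma\in\cH^\circ$ if $\Gamma=\{\gamma\}$ or if $\Gamma$ contains a neighbourhood of $\gamma$ in $\cH$. This includes the unrestricted case $\Gamma=\cH$.

Fix $\gamma\in\cH^\circ$, $\mu\in\R$ and a vector $d$ with $\sum_xd_x=0$ such that $d_x/\gamma_x$ is not an affine function of $x$. For $\eta>0$ consider the Gaussian plug-in model with
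\begin{equation}\label{sequence}
\beta=\gamma+\eta d,\qquad \mu_1=1/\eta,\qquad \mu_0=\mu-1/\eta,
\end{equation}
with fixed innovation variances and with error variance $\sigma_\epsilon^2$. Each of these models has $\beta\neq\gamma$. The expected annual change of $y_{x,t}$ is $d_x+\mu\gamma_x$, whatever the value of $\eta$.

\begin{theorem}\label{thm:plugin}
Let $\Gamma$ be regular at $\gamma$. In \eqref{sequence} let $\sigma_\epsilon\to0$ and $\eta/\sigma_\epsilon\to\rho\in[0,\infty)$. For almost every pair of paths of the innovations there is a $\tau>0$ such that, conditionally on these paths:
\begin{enumerate}
\item[(i)] with probability tending to one the estimate exists and is unique, and
\[
\frac1{\sigma_\epsilon\hat\mu_1}\ \longrightarrow\ N(\rho,\tau^2)\quad\text{in distribution};
\]
\item[(ii)] the probability that $\hat\mu_1<0$ and the true value of $\vartheta$ lies in a trap tends to $\Phi(-\rho/\tau)$, where $\Phi$ is the standard normal distribution function.
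\end{enumerate}
\end{theorem}

For $\rho=0$ the limit in (ii) is $1/2$, also unconditionally. In half of the samples the estimated period drift then has the wrong sign, and no descent method started at the truth finds the estimate.

\section{Some extensions}\label{sec:ext}
One might hope that large opposite trends in $\hat\kappa$ and $\hat\iota$ cancel in the forecasts. Linear trends do, but the exponential trends belonging to $q\neq1$ need not. For an age $1\le x\le X$ and fixed weights $w_1,\ldots,w_n$ consider the one-year forecast
\begin{equation}\label{forecast}
\hat y_{x,T+1}=\hat\alpha_x+\hat\beta_x\Big(\hat\kappa_T+\sum_{t=1}^nw_t\Delta\hat\kappa_t\Big)+\hat\gamma_x\hat\iota_{T+1-x}.
\end{equation}
The random walk with drift corresponds to $w_t=1/n$. The forecast involves only cohorts in the sample, and it does not depend on the identification scheme.

\begin{theorem}\label{thm:tails}
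Let $\Gamma$ be regular at some point, and let $y$ have a continuous positive density, as it has in every Gaussian plug-in model. Let $S$ be any of $\pm\hat\mu_0$, $\pm\hat\mu_1$ and $\pm\hat y_{x,T+1}$. Then there is a $C>0$ such that
\[
\mathbb P(\text{the estimate exists, is unique, and }S>u)\ge C/u\qquad\text{for all }u\ge1 .
\]
In particular, none of these statistics has a mean, however the weights are chosen.
\end{theorem}

The cohort term is responsible for this. Without it, $\hat\mu_1$ and \eqref{forecast} are linear functions of a fitted table of norm at most $\|y\|$, and all their moments are finite for Gaussian data.

Finally, we ask which constraints prevent divergence. A homogeneous linear constraint on the cohort effects that does not involve their level can be written as
\begin{equation}\label{constraint}
\sum_{h=1-X}^{n}v_h\,\Delta\iota_h=0 .
\end{equation}
Hunt and Villegas (2015) use $\sum_{h=1-X}^T(h-\bar h)\iota_h=0$, where $\bar h$ is the average year of birth. Unlike an identification scheme, such a constraint reduces the set of fitted tables.

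\begin{theorem}\label{thm:constraint}
Let $\Gamma$ be admissible and $y$ arbitrary. Under \eqref{constraint} all sets $\{Q\le\ell\}$ are compact if and only if $v_{1-X}\ne0$ and the polynomial $\pi(q)=\sum_hv_hq^{n-h}$ has no real zero. If $X+T$ is even, the constraint of Hunt and Villegas has this property. If $X+T$ is odd, no constraint \eqref{constraint} has it, but that of Hunt and Villegas gives compactness once $\beta_x/\gamma_x\ge0$ is required for all $x$.
\end{theorem}

When these sets are compact, a constrained estimate exists and the iterates of every descent method are bounded.

\section{Discussion}
For admissible cohort loadings, a diverging least squares fit of \eqref{model} is almost never a sign that no estimate exists. It approaches the APCI model or one of its exponential relatives, and a better fit is available at finite parameter values. The coordinates \eqref{chart} below offer a way on that does not reduce the model. In them the criterion is a polynomial, and the obstacle is the hyperplane $\lambda=0$. At the bottom of the trap of theorem \ref{thm:main}, crossing this hyperplane brings $Q$ below $Q_\infty$. This does not guarantee a global minimum. Nor does it remove the heavy tails, which belong to the estimator and not to the algorithm.

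Our results concern least squares, and so Gaussian likelihood; they do not cover Poisson likelihood. We do not claim that $T\ge9$ is necessary. The size of the traps and of the constant in theorem \ref{thm:tails} for national mortality data is an empirical matter that we have not examined.

\appendix
\section{Appendix}
We first introduce coordinates that extend through infinity, then count dimensions, and finally study the model near an APCI table. We use the following facts about semialgebraic sets (Bochnak et al., 1998, chapters 2 and 9). Such a set is a finite union of smooth semialgebraic manifolds. Semialgebraic maps do not increase dimension. The dimension of a set is at most that of its image plus the largest dimension of a fibre. A semialgebraic subset of $\R^N$ of dimension less than $N$ is a null set.

\subsection{Coordinates and proofs of lemma \ref{lem:trap} and theorem \ref{thm:limits}}

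\begin{proof}[Proof of lemma \ref{lem:trap}]
By (a), a path that starts in $V$ and along which $Q$ does not increase stays in $V$. At an accumulation point of the iterates, $Q$ is at most its initial value, so this point is in $V$ too. By (b) it is not stationary.

Each step of alternating least squares projects $y$ on a convex set of tables containing the current one, and the table is affine in the block being updated. Hence $Q$ does not increase along the segment between the old and the new block. Moreover, the squared change of $F$ is at most the decrease of $Q$, which tends to zero.

Suppose that $P$ is bounded at the start of infinitely many cycles. Since $F$ is bounded, (c) shows that along a subsequence these iterates converge to some $\vartheta^*\in V$, and $P^*\ne0$. Each of the first three steps of a cycle keeps $\gamma$ and changes only one of $P$ and $\Delta\iota$. The iterates after these steps therefore also converge to $\vartheta^*$. As $P^*\neq0$, the lines spanned by $\beta$ and by $\Delta\kappa$ converge as well. If one of the four blocks could lower $Q$ at $\vartheta^*$, it would thus lower $Q$ by a fixed amount infinitely often, which is impossible. The tangent space of the manifold of rank one matrices at $P^*$ is spanned by changes of $\beta$ and of $\Delta\kappa$. So $\vartheta^*$ is stationary, contrary to (b).
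\end{proof}

Let $\xi=(a,\gamma,q,b,c,g,\lambda)$, where $\gamma\in\cH^\circ$, $q,\lambda\in\R$ and
\[
b=(b_0,\ldots,b_X),\quad c=(c_1,\ldots,c_n),\quad g=(g_{1-X},\ldots,g_n),\qquad b_0=b_1=c_n=0 .
\]
Let $G(\xi)$ be the table with first column $a$ and increments $G_{x,t+1}-G_{x,t}=\gamma_xZ_{x,t}$, where
\begin{equation}\label{chart}
Z_{x,t}=b_xq^{n-t}+q^xc_t+g_{t-x}+\lambda b_xc_t
\end{equation}
and $0^0=1$. For $\lambda\neq0$ we have $G(\xi)=F(\vartheta)$ with
\begin{equation}\label{back}
P_{x,t}=\gamma_x(q^x+\lambda b_x)\Big(\frac{q^{n-t}}\lambda+c_t\Big),\qquad
\Delta\iota_h=g_h-\frac{q^{n-h}}\lambda .
\end{equation}
Conversely, let $\gamma\in\cH^\circ$ and $P_{0,n}\ne0$, and put $R_{x,t}=P_{x,t}/\gamma_x$. Then \eqref{back} has a unique solution, which is smooth in $\vartheta$. It is obtained from
\begin{equation}\label{inverse}
\lambda=\frac1{R_{0,n}},\qquad q=\frac{R_{1,n}}{R_{0,n}},\qquad q^x+\lambda b_x=\frac{R_{x,n}}{R_{0,n}},\qquad c_t=R_{0,t}-\frac{q^{n-t}}{\lambda}.
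\end{equation}
We call $\xi$ the coordinates of $\vartheta$. We write $Q(\xi)=\|y-G(\xi)\|^2$, also when $\lambda=0$.

For $\lambda=0$ and fixed $(\gamma,q)$, the tables $G(\xi)$ form exactly the space $W_{\gamma,q}$. Without the restrictions $b_0=b_1=c_n=0$ this follows by differencing. The restrictions lose nothing, because $q^xq^{n-t}$ and its derivative in $q$ are functions of $t-x$. At the expense of changing $c$ and $g$ we may therefore subtract from $b$ multiples of $(q^x)=(1,q,\ldots)$ and of its derivative $(0,1,\ldots)$. Changing $g$ again, we may then subtract from $c$ a multiple of $(q^{n-t})$.

The \emph{reflection} $(x,t)\mapsto(X-x,T+1-t)$ turns our problem into one of the same form, with reflected $\Gamma$ and norm. It replaces the index $q$ of $W_{\gamma,q}$ by $1/q$. So every table in $W_\Gamma$ is, after reflection if necessary, of the form $G(\xi)$ with $\lambda=0$ and $|q|\le1$.

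\begin{lemma}\label{lem:proper}
If $\gamma$ stays in a compact subset of $\cH^\circ$ and $q$, $\lambda b$ and $G(\xi)$ are bounded, then $(a,b,c,g)$ is bounded. For $\lambda=0$ and fixed $(\gamma,q)$, the linear map $(a,b,c,g)\mapsto G(\xi)$ is injective.
\end{lemma}
\begin{proof}
The table and $\gamma$ determine $a$ and $Z$. By \eqref{chart},
\[
Z_{1,t+1}-Z_{0,t}=qc_{t+1}-c_t,\qquad
Z_{x+1,n}-Z_{x,n-1}=b_{x+1}-qb_x-(q^x+\lambda b_x)c_{n-1}.
\]
The first recursion gives $c$, starting from $c_n=0$. The second gives $b$, starting from $b_0=0$. Then \eqref{chart} gives $g$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $F(\vartheta_j)$ be bounded, let the cohort loadings converge in $\cH^\circ$, and let $\|P_j\|\to\infty$. Along a subsequence, $R_j/\|R_j\|$ converges to a matrix $(r_{t-x})$ and $\Delta\iota/\|R_j\|$ converges to $-r$, where $r$ is a non-zero multiple of
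\begin{equation}\label{directions}
(q^{n-h})_{h=1-X}^n\ \text{ for some }q\in\R,\qquad\text{or of}\qquad(1,0,\ldots,0).
\end{equation}
In the first case the coordinates of $\vartheta_j$ converge, along a further subsequence, to a point with this $q$ and $\lambda=0$. Reflection turns the second case into the first with $q=0$.
\end{lemma}
\begin{proof}
The sums $R_{x,t}+\Delta\iota_{t-x}$ are bounded. Any limit of $R_j/\|R_j\|$ is therefore a rank one matrix of the form $(r_{t-x})$, and $-r$ is the corresponding limit of $\Delta\iota/\|R_j\|$.

If $r_n\ne0$, write $r_{t-x}=r_nu_xk_t$ with $u_0=k_n=1$. The identities $u_{x+1}k_{t+1}=u_xk_t$ give $u_x=q^x$ and $k_t=q^{n-t}$ with $q=k_{n-1}$. Now let $r_n=0$. The entry in the first non-zero row and the last non-zero column is the only non-zero entry on its diagonal. This diagonal thus consists of one cell, which must be $(X,1)$, and we are in the second case.

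In the first case \eqref{inverse} gives $\lambda_j\to0$, $q_j\to q$ and $\lambda_jb_j\to0$. Lemma \ref{lem:proper} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:limits}]
By lemma \ref{lem:escape} and the continuity of $G$, every such limit lies in $W_\Gamma$. Conversely, write a table in $W_\Gamma$, after reflection if necessary, as $G(\xi)$ with $\lambda=0$, and let $\lambda$ tend to zero through non-zero values. Then $|P_{0,n}|=|\gamma_0/\lambda|\to\infty$. Finally, if $F(\vartheta_j)$ converges and $P_j$ is bounded, then $\vartheta_j$ is bounded and the limit lies in $F(\Theta_\Gamma)$.
\end{proof}

\subsection{A dimension count and proof of theorem \ref{thm:main}}
For $\xi$ with $\lambda=0$ let $k(\xi)$ be the dimension of the kernel of the derivative of $G$ with respect to all coordinates, including $\lambda$ and $\gamma\in\cH^\circ$. It would not suffice to know that $k(\xi)=0$ for most $\xi$, since a singular point can be the nearest point for an open set of data. We need the following bound.

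\begin{lemma}\label{lem:rank}
Fix $\gamma\in\cH^\circ$ and $q$, and let $\lambda=0$. The set of $(a,b,c,g)$ with $k(\xi)\ge i$ has codimension at least $i$ if $q\neq0$, and at least $i-1$ if $q=0$. For fixed $q\ne0$ and $b\ne0$ we have $k(\xi)=0$ for all $a$ and almost all $(c,g)$.
\end{lemma}
\begin{proof}
Mark the components of a kernel vector by dots, and put $\delta_x=\dot\gamma_x/\gamma_x$ and $p_x=\delta_{x+1}-\delta_x$. Then $\dot a=0$ and
\begin{equation}\label{kernel}
\delta_xZ_{x,t}+\dot q\,\partial_qZ_{x,t}+\dot\lambda\,b_xc_t+\big(\dot b_xq^{n-t}+q^x\dot c_t+\dot g_{t-x}\big)=0 .
\end{equation}
Since $\sum_x\gamma_x\delta_x=0$ and $\sum_x\gamma_x=1$, the vector $p$ determines $\delta$. By lemma \ref{lem:proper}, $(p,\dot q,\dot\lambda)$ then determines the kernel vector. Apply to \eqref{kernel} the three commuting operators that send an array $U$ to
\[
U_{x,t}-qU_{x,t+1},\qquad U_{x+1,t}-qU_{x,t},\qquad U_{x+1,t+1}-U_{x,t}.
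\]
Their product annihilates the bracket in \eqref{kernel}, and also $Z$. Write $\bar b_x=b_{x+1}-qb_x$, $\bar c_t=c_t-qc_{t+1}$ and $\bar g_h=g_h-qg_{h+1}$. For $0\le x\le X-2$ and $1\le t\le n-2$ we obtain
\begin{equation}\label{reduced}
p_{x+1}E_{x+2,t+1}-q\,p_xE_{x,t}+\dot qA_{x,t}+\dot\lambda B_{x,t}=0,
\end{equation}
where
\begin{align*}
E_{x,t}&=q^x\bar c_t+\bar g_{t-x},\qquad B_{x,t}=\bar b_{x+1}\bar c_{t+1}-\bar b_x\bar c_t,\\
A_{x,t}&=q^{x+1}\bar c_{t+1}-q^x\bar c_t+(\bar b_{x+1}-q\bar b_x)q^{n-2-t}.
\end{align*}
The linear maps $c\mapsto\bar c$ and $g\mapsto\bar g$ are onto, and $\bar b_0=0$. We have $k(\xi)\le k_0+k_1$, where $k_0=2-\dim\operatorname{span}\{A,B\}$ and $k_1$ is the dimension of the space of all $p$ that occur in kernel vectors. Note that $k_0$ does not depend on $g$.

\emph{The term $k_0$.} Let $b\ne0$, and let $x$ be the first index with $\bar b_{x+1}\neq0$. In the polynomial $A_{x,1}B_{x,2}-A_{x,2}B_{x,1}$ the monomial $\bar c_1\bar c_3$ has coefficient $-q^x\bar b_{x+1}$. This is non-zero if $q\ne0$. It is also non-zero if $b_2\ne0$, because then $x=0$. In both cases $k_0=0$ for almost all $c$. So $\{k_0\ge1\}$ has codimension at least one in the space of all $(b,c)$. If $k_0=2$, then $A_{0,t}=0$ for all $t$, which for given $b$ are $n-2\ge2$ independent affine conditions on $c$. Hence $\{k_0\ge i\}$ has codimension at least $i$.

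\emph{The term $k_1$.} Let $q\ne0$ and fix $(b,c)$. We claim that $\{g\mid k_1\ge i\}$ has codimension at least $i$. If $k_1\ge1$, there are a kernel vector and an $x\le X-2$ with $(p_x,p_{x+1})\ne0$. Given $(p_x,p_{x+1},\dot q,\dot\lambda)$, equation \eqref{reduced} prescribes the values of
\[
p_{x+1}\bar g_{t-x-1}-qp_x\bar g_{t-x},\qquad t=1,\ldots,n-2 .
\]
These are $n-2$ independent affine conditions. Up to scale the four given numbers have three degrees of freedom. So $\{g\mid k_1\ge1\}$ has codimension at least $n-5\ge3$, which proves the claim for $i\le3$.

Now let $i\ge4$. Let $m$ be the number of $x\in\{0,\ldots,X-2\}$ such that $E_{x+2,t+1}=0$ for all $t=1,\ldots,n-2$. For every other $x$, equation \eqref{reduced} determines $p_{x+1}$ from $(p_x,\dot q,\dot\lambda)$. Hence $k_1\le m+3$, and $k_1\ge i$ implies $m\ge i-3$. Each of the $m$ indices prescribes $n-2$ consecutive entries of $\bar g$, and these ranges are distinct. Together they prescribe at least $(n-2)+(m-1)\ge n-6+i\ge i$ entries. This proves the claim.

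If $q=0$, then $p_0$ is absent from \eqref{reduced}. The same argument applies to $(p_1,\ldots,p_{X-1})$, and $p_0$ adds at most one to $k_1$.

The first assertion follows by splitting $\{k(\xi)\ge i\}$ according to the value of $k_0$ and adding codimensions. The second follows from Fubini's theorem, since $k_0=0$ for almost all $c$ and, given $c$, $k_1=0$ for almost all $g$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\Gamma'\subset\cH^\circ$ be a smooth semialgebraic manifold, and restrict $\gamma$ to $\Gamma'$. For almost every $y$, each critical point of the restriction of $Q(\xi)$ to $\{\lambda=0\}$ satisfies $\partial_\lambda Q\neq0$ and $|q|\ne1$.
\end{lemma}
\begin{proof}
Let $N=(X+1)T$, and let $D$ be the dimension of the space of all $\xi$ with $\gamma\in\Gamma'$. By lemma \ref{lem:rank} the set $\Omega_i=\{\lambda=0,\ k(\xi)=i\}$ has dimension at most $D-1-i$. Here the weaker bound at $q=0$ is made up for by the equation $q=0$ itself. On $\Omega_i$ the derivative of $G$, with $\gamma$ restricted to $\Gamma'$, has rank at least $D-i$.

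If $\xi\in\Omega_i$ is a critical point of the restriction and $\partial_\lambda Q=0$, then $y-G(\xi)$ is orthogonal to the range of this derivative. The data $y$ for which this happens at some $\xi\in\Omega_i$ form a semialgebraic set of dimension at most
\[
(D-1-i)+(N-D+i)=N-1 .
\]
Next, $\Omega_i\cap\{|q|=1\}$ has dimension at most $D-2-i$. There the derivative with respect to the coordinates other than $\lambda$ has rank at least $D-1-i$. The data with a critical point of the restriction in this set thus have dimension at most $(D-2-i)+(N-D+1+i)=N-1$. Only finitely many $i$ occur.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Split $\Gamma$ into finitely many smooth semialgebraic manifolds. Discard the null sets of lemma \ref{lem:null} for each of them, both for the given and for the reflected problem. Write $\xi=(\omega,\lambda)$, always with $\gamma\in\Gamma$.

By lemma \ref{lem:proper} the infimum $Q_\infty$ is attained. After reflection if necessary, the set
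\[
K=\{\omega\mid |q|\le1,\ Q(\omega,0)=Q_\infty\}
\]
is non-empty and compact. Since $G(\omega,0)\in W_\Gamma$ for all real $q$, each point of $K$ minimises $Q(\cdot,0)$ without restriction on $q$. By lemma \ref{lem:null} we have $|q|<1$ and $\partial_\lambda Q(\omega,0)\neq0$ on $K$.

(i) At a point of $K$, a small $\lambda\ne0$ of suitable sign gives a parameter with $Q<Q_\infty$. By theorem \ref{thm:limits}, $\liminf Q\ge Q_\infty$ along any sequence with $\|P_j\|\to\infty$. Thus $P$, and with it $\vartheta$, is bounded along every minimising sequence. As $\Theta_\Gamma$ is closed, the minimum is attained.

(ii) Suppose that $K_+=\{\omega\in K\mid\partial_\lambda Q(\omega,0)>0\}$ is non-empty; otherwise replace $\lambda$ by $-\lambda$ in what follows. The set $K_+$ is compact. Choose a bounded, relatively open neighbourhood $O$ of $K_+$ and a $\lambda_0>0$ such that $|q|<1$ and $\partial_\lambda Q>0$ on $\bar O\times[0,\lambda_0]$. The relative boundary $\partial O$ does not meet $K$. Hence the minimum $\ell$ of $Q$ over the compact set
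\[
\big(\partial O\times[0,\lambda_0]\big)\cup\big(\bar O\times\{\lambda_0\}\big)
\]
exceeds $Q_\infty$. Let $V$ consist of the parameters with $Q<\ell$ whose coordinates lie in $O\times(0,\lambda_0)$. This set is open and non-empty, and $\inf_VQ=Q_\infty$. It satisfies (c), and it satisfies (b) because $\partial_\lambda Q>0$.

Finally, let $\vartheta_j\in V$ converge to $\vartheta$ with $Q(\vartheta)<\ell$. By \eqref{inverse}, $\lambda_j$ is bounded away from zero, so $\vartheta$ has coordinates in $\bar O\times(0,\lambda_0]$. The definition of $\ell$ forces $\vartheta\in V$. This proves (a).
\end{proof}

\subsection{The model near an APCI table and proof of theorem \ref{thm:plugin}}
Let $\gamma^*\in\cH^\circ$, and suppose that $f_x=d_x/\gamma^*_x$ is not affine in $x$. Put
\begin{equation}\label{apci}
y^*_{x,t}=\alpha_x+d_xt+\gamma^*_x(\kappa^*_t+\iota^*_{t-x}).
\end{equation}
Then $y^*=G(\xi^*)$, where $\xi^*$ has $\gamma=\gamma^*$, $q=1$, $\lambda=0$ and, with $s=f_1-f_0$,
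\[
b_x=f_x-f_0-sx,\quad c_t=\Delta\kappa^*_t-\Delta\kappa^*_n+s(t-n),\quad g_h=\Delta\iota^*_h+\Delta\kappa^*_n+f_0+s(n-h).
\]
In particular $b\ne0$, and $(c,g)$ is a surjective affine function of $(\Delta\kappa^*,\Delta\iota^*)$.

\begin{lemma}\label{lem:local}
Let $\Gamma$ be regular at $\gamma^*$. For almost every $(\Delta\kappa^*,\Delta\iota^*)$ there are an $r>0$ and an analytic map $\hat\xi$ on $\{\|y-y^*\|<r\}$, with last component $\hat\lambda$, such that for these $y$:
\begin{enumerate}
\item[(i)] $\hat\xi(G(\xi))=\xi$ for all $\xi$ near $\xi^*$ with $\gamma\in\Gamma$;
\item[(ii)] an estimate exists if and only if $\hat\lambda(y)\ne0$, and it is then unique and has coordinates $\hat\xi(y)$;
\item[(iii)] every parameter with $Q<4r^2$ has coordinates, and if $\hat\lambda(y)\ne0$, those with $\lambda\hat\lambda(y)<0$ form a trap.
\end{enumerate}
\end{lemma}
\begin{proof}
The main task is to show that no other part of the model comes close to $y^*$, even if the loadings are unrestricted.

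\emph{Step 1: the loadings.} Let $U$ be the second difference in $t$ of a table. For $0\le x\le X-2$ let $M_x$ be the $5\times6$ matrix with rows
\[
(U_{x,t},\ U_{x,t+1},\ U_{x+1,t},\ U_{x+1,t+2},\ U_{x+2,t+1},\ U_{x+2,t+2}),\qquad t=1,\ldots,5 .
\]
If $U_{x,t}=\beta_x\kappa''_t+\gamma_x\iota''_{t-x}$, substitution shows that $M_x$ annihilates the vector
\begin{equation}\label{hexagon}
(\beta_{x+1}\gamma_{x+2},\,-\beta_{x+2}\gamma_{x+1},\,-\beta_x\gamma_{x+2},\,\beta_{x+2}\gamma_x,\,\beta_x\gamma_{x+1},\,-\beta_{x+1}\gamma_x).
\end{equation}
This applies to every $F(\vartheta)$. It also applies to $y^*$, with $\beta=\gamma=\gamma^*$.

For $y^*$, row $t$ of $M_x$ is the image of $(\kappa''_t,\kappa''_{t+1},\kappa''_{t+2},\iota''_{t-x-1},\iota''_{t-x},\iota''_{t-x+1})$ under a linear map whose kernel is spanned by $(1,1,1,-1,-1,-1)$. If $\kappa''_3=\iota''_{5-x}=1$ and all other second differences vanish, these five vectors are distinct unit vectors, and $M_x$ has rank five. Since minors are polynomials, all $M_x$ have rank five for almost every $(\Delta\kappa^*,\Delta\iota^*)$. Assume this from now on.

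Let $F(\vartheta_j)\to y^*$ with $\vartheta_j\in\Theta_{\cH}$. For large $j$ the matrices $M_x$ of $F(\vartheta_j)$ have rank five. The vector \eqref{hexagon} is then non-zero. Otherwise, on the three ages involved, $\beta$ would vanish, or $\gamma$ would vanish, or both would be supported on one common age; in each case the rank would be at most three. The line spanned by \eqref{hexagon} therefore converges to the corresponding line for $y^*$, which is spanned by a vector without zero entries. Taking ratios of entries, we find that $\beta_{x+1}/\beta_x$ and $\gamma_{x+1}/\gamma_x$ tend to $\gamma^*_{x+1}/\gamma^*_x$ for all $x<X$. Hence $\gamma\to\gamma^*$, and the line spanned by $(\beta_x/\gamma_x)$ tends to the line of constant vectors.

\emph{Step 2: the remaining coordinates.} If $P_j$ had a bounded subsequence, then in the limit $f_x$ would be the sum of a function of $t$ and a function of $t-x$. The last two operators in the proof of lemma \ref{lem:rank}, with $q=1$, would give $f_{x+2}-2f_{x+1}+f_x=0$, which is excluded. So $\|P_j\|\to\infty$. By step 1, only the first case of lemma \ref{lem:escape} with $q=1$ can occur. Every subsequence thus has a further subsequence whose coordinates converge to a point with $\gamma=\gamma^*$, $q=1$, $\lambda=0$ and table $y^*$. By lemma \ref{lem:proper} this point is $\xi^*$. Consequently $\vartheta_j$ has coordinates for large $j$, and they converge to $\xi^*$.

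\emph{Step 3: the criterion.} By lemma \ref{lem:rank} we may assume $k(\xi^*)=0$. The Hessian of $Q$ in $\xi$ is then positive definite at $(\xi^*,y^*)$. Here and below, $\gamma$ is omitted from the coordinates if $\Gamma$ is a point. By continuity and the implicit function theorem, there are a small open ball $O$ around $\xi^*$ and an $r>0$ such that, for $\|y-y^*\|<r$, the function $Q$ is strictly convex on $O$ and has a critical point $\hat\xi(y)\in O$ that is analytic in $y$. This gives (i).

By step 2 we can decrease $r$ so that every parameter with $\|F(\vartheta)-y^*\|<3r$ has coordinates in $O$. This includes every parameter with $Q<4r^2$. As $Q(\hat\xi(y))\le Q(\xi^*)<r^2$ and $\{\lambda\neq0\}$ is dense in $O$, we obtain (ii).

On $\{\vartheta\mid Q<4r^2\}$ the function $\lambda$ is continuous and never zero. It takes both signs, as points near $\xi^*$ show. The only possible stationary point in this set is the one with coordinates $\hat\xi(y)$. Property (c) holds because $O$ is small. This proves (iii).
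\end{proof}

\begin{proof}[Proof of theorem \ref{thm:plugin}]
Put $\kappa^*_t=\kappa_t-t/\eta$ and $\iota^*_h=\iota_h+(h+X)/\eta$. By \eqref{walks} and \eqref{sequence} these do not depend on $\eta$. Their increments have a joint density, so lemma \ref{lem:local} applies with $\gamma^*=\gamma$ for almost all paths. Condition on such paths. Subtract from the data the term $\gamma_x(x-X)/\eta$, which only translates $a$. We are left with
\[
y=y^*+\eta J+\sigma_\epsilon z,\qquad J_{x,t}=d_x\kappa^*_t,
\]
where $z$ is standard normal. By \eqref{back}, the reciprocal of $n^{-1}\sum_{x,t}P_{x,t}$ equals
\[
\nu(\xi)=\frac{n\lambda}{\sum_x\gamma_x(q^x+\lambda b_x)\,\sum_t(q^{n-t}+\lambda c_t)} .
\]
Near $\xi^*$ this function is analytic and has the sign of $\lambda$. Let $L$ be the derivative of $\nu\circ\hat\xi$ at $y^*$.

For small $\eta$ the true parameter is the unique estimate for the error-free table $y^*+\eta J$. Since $\sum_x\beta_x=1$,
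\[
\nu\big(\hat\xi(y^*+\eta J)\big)=\Big(\frac1\eta+\frac{\kappa^*_T-\kappa^*_1}n\Big)^{-1}=\eta+O(\eta^2).
\]
Hence $L(J)=1$, and the true parameter has $\lambda>0$. In particular $L\neq0$, so the variance $\tau^2$ of $L(z)$ is positive. A Taylor expansion gives
\[
\nu(\hat\xi(y))/\sigma_\epsilon=\eta/\sigma_\epsilon+L(z)+O_p(\sigma_\epsilon).
\]
Together with lemma \ref{lem:local}(ii) this proves (i).

At the true parameter $Q=\sigma_\epsilon^2\|z\|^2$, which is less than $4r^2$ with probability tending to one. Outside an event of vanishing probability, lemma \ref{lem:local}(iii) therefore places the true parameter in a trap whenever $\nu(\hat\xi(y))<0$. The probability of this inequality tends to $\Phi(-\rho/\tau)$.
\end{proof}

\subsection{Proofs of theorems \ref{thm:tails} and \ref{thm:constraint}}
\begin{proof}[Proof of theorem \ref{thm:tails}]
The forecast \eqref{forecast} equals $F_{x,T}+\sum_tw_tP_{x,t}+\gamma_x\Delta\iota_{T-x}$, evaluated at the estimate. By \eqref{back}, each of $\hat\mu_1$, $\hat\mu_0$ and $\hat y_{x,T+1}$ has the form $\psi(\xi)/\lambda$ with a polynomial $\psi$. At $\lambda=0$ the three polynomials are
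\[
\frac1n\sum_x\gamma_xq^x\sum_tq^{n-t},\qquad
-\frac1{X+n}\sum_hq^{n-h},\qquad
\gamma_xq^{x-1}\Big(\sum_{t=1}^nw_tq^{T-t}-1\Big).
\]
None of them vanishes identically in $q$; the last bracket has constant term $-1$.

Take any $\xi^*$ to which lemma \ref{lem:local} applies. Change its component $q$ slightly to obtain a point $\xi'$ with $\psi(\xi')\ne0$, and put $y'=G(\xi')$. By lemma \ref{lem:local}(i) we have $\hat\xi(y')=\xi'$, and $\hat\lambda$ vanishes at $y'$ with non-zero gradient. We may thus use $\hat\lambda$ as one of $(X+1)T$ smooth coordinates on a box around $y'$ on which $\psi\circ\hat\xi$ has constant sign and modulus at least some $\delta>0$. Within the box, the estimate is unique and $S>u$ on one of the two slabs $\{0<\pm\hat\lambda<\delta/u\}$. For $u\ge1$ each slab has volume at least a positive constant times $1/u$, and the density of $y$ is bounded away from zero on the box. This proves the bound. Integrating it shows that the positive and negative parts of each statistic have infinite expectation.
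\end{proof}

\begin{proof}[Proof of theorem \ref{thm:constraint}]
The sets $\{Q\le\ell\}$ are closed. If one of them is unbounded, lemma \ref{lem:escape} gives a vector $r$ as in \eqref{directions} with $\sum_hv_hr_h=0$. This means that $\pi(q)=0$ for a real $q$ or that $v_{1-X}=0$. Conversely, given such an $r$, take $a=0$, $P_{x,t}=j\gamma_xr_{t-x}$ and $\Delta\iota=-jr$ for $j=1,2,\ldots$ These parameters satisfy \eqref{constraint} and have $F=0$, so $\{Q\le\|y\|^2\}$ is unbounded.

Put $H=X+T$. If $v_{1-X}\ne0$, then $\pi$ has degree $H-2$, and so it has a real zero when $H$ is odd. For the constraint of Hunt and Villegas, summation by parts gives
\[
2\pi(q)=\sum_{i=0}^{H-2}(i+1)(H-1-i)q^i .
\]
All coefficients are positive, so $v_{1-X}\neq0$ and there is no zero with $q\ge0$. Moreover,
\[
2(1-q)^3\pi(q)=(H-1)-(H+1)q+(H+1)q^H-(H-1)q^{H+1}.
\]
Let $q=-s$ with $s>0$. For even $H$ all four terms are positive. For odd $H$ the right-hand side equals $(H-1)(1-s^{H+1})+(H+1)s(1-s^{H-1})$, which vanishes only at $s=1$. For $q=-1$ the columns of the limit matrix in lemma \ref{lem:escape} alternate in sign. This is impossible if $\beta_x/\gamma_x\ge0$ for all $x$, and that requirement defines a closed subset of $\Theta_\Gamma$.
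\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Beutner, E., Reese, S. and Urbain, J.-P. (2017). Identifiability issues of age-period and age-period-cohort models of the Lee-Carter type. \emph{Insurance: Mathematics and Economics} 75, 117--125. Numbering as in arXiv:1612.04091.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Cairns, A.J.G., Blake, D., Dowd, K., Coughlan, G.D., Epstein, D., Ong, A. and Balevich, I. (2009). A quantitative comparison of stochastic mortality models using data from England and Wales and the United States. \emph{North American Actuarial Journal} 13, 1--35.

Continuous Mortality Investigation (2016). \emph{CMI Mortality Projections Model consultation}. Working Paper 90.

Currie, I.D. (2016). On fitting generalized linear and non-linear models of mortality. \emph{Scandinavian Actuarial Journal} 2016, 356--383.

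de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM Journal on Matrix Analysis and Applications} 30, 1084--1127.

Guo, Y. and Li, J.S.-H. (2023). Fast estimation of the Renshaw-Haberman model and its variants. arXiv:2311.14846.

Hunt, A. and Blake, D. (2020). Identifiability in age/period/cohort mortality models. \emph{Annals of Actuarial Science} 14, 500--536.

Hunt, A. and Villegas, A.M. (2015). Robustness and convergence in the Lee-Carter model with cohort effects. \emph{Insurance: Mathematics and Economics} 64, 186--202.

Kermack, W.O., McKendrick, A.G. and McKinlay, P.L. (1934). Death-rates in Great Britain and Sweden: some general regularities and their significance. \emph{The Lancet} 223, 698--703.

Lee, R.D. and Carter, L.R. (1992). Modeling and forecasting U.S. mortality. \emph{Journal of the American Statistical Association} 87, 659--671.

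Nielsen, B. and Nielsen, J.P. (2014). Identification and forecasting in mortality models. \emph{The Scientific World Journal} 2014, 347043.

Paatero, P. (2000). Construction and analysis of degenerate PARAFAC models. \emph{Journal of Chemometrics} 14, 285--299.

Phillips, P.C.B. (1994). Some exact distribution theory for maximum likelihood estimators of cointegrating coefficients in error correction models. \emph{Econometrica} 62, 73--93.

Qi, Y., Micha{\l}ek, M. and Lim, L.-H. (2020). Complex best $r$-term approximations almost always exist in finite dimensions. \emph{Applied and Computational Harmonic Analysis} 49, 180--207.

Renshaw, A.E. and Haberman, S. (2006). A cohort-based extension to the Lee-Carter model for mortality reduction factors. \emph{Insurance: Mathematics and Economics} 38, 556--570.

Richards, S.J., Currie, I.D., Kleinow, T. and Ritchie, G.P. (2019). A stochastic implementation of the APCI model for mortality projections. \emph{British Actuarial Journal} 24, e13.

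Staiger, D. and Stock, J.H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65, 557--586.

Tukey, J.W. (1949). One degree of freedom for non-additivity. \emph{Biometrics} 5, 232--242.

Venturi, L., Bandeira, A.S. and Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{Journal of Machine Learning Research} 20(133), 1--34.
\par\endgroup

\end{document}
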